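# Regular at Every Step: The Lipschitz Constant of Wide ReLU Networks Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how large the Lipschitz constant of a wide ReLU network becomes under gradient descent (GD). The network has a Gaussian initialization, all layers are trained in the neural tangent parametrization, and the $N$ inputs are sampled from a closed $d$-dimensional manifold. For all labels, all stable learning rate (LR) schedules and all times, training adds at most $\operatorname{polylog}(N)$ times the Lipschitz norm of the initial residuals to the network's Lipschitz constant. Thus constant-LR GD is a regular learner even when run to interpolation. With label noise, the Lipschitz constant follows an explicit three-phase law in the sum of the LRs, with matching upper and lower bounds. These results hold at every depth in the infinite-width limit, and at polynomial width for one hidden layer. They fail for $\tanh$, where noiseless Lipschitz labels can produce a Lipschitz constant polynomial in $N$.

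## 1 Introduction

The Lipschitz constant of a neural network controls its robustness and enters many generalization bounds. It is well understood at random initialization [5, 8], but a recent survey lists its evolution during training as an open problem [15].

Sung, Khalil, Forman, Samu and Kratsios [21] asked whether the LR can be chosen to reach a target Lipschitz constant. They gave a sufficient condition: if the LR decays so that the weights travel a bounded distance, then the product of the layer norms stays bounded. Their experiments, however, showed that a constant LR produces similarly regular networks, and they suggested that ordinary GD may be regular without any decay. We study the question behind that observation:

> **(Q)** *How large does the Lipschitz constant of a randomly initialized network become under GD, and what does the LR schedule control?*

Bounds on the distance travelled cannot settle (Q), since fitting many labels can require a long path. We work instead with the learned function.

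**Informal Theorem.** *Train a wide ReLU network on $N$ random inputs from a closed $d$-dimensional manifold. Let the labels be a Lipschitz function plus Gaussian noise of level $\beta\ge0$, and let $\tau$ be the sum of the LRs used so far. Up to powers of $\log N$, the Lipschitz constant is at most $1+\beta\Psi_N(\tau)$, where*

$$
\Psi_N(\tau)=\begin{cases}
\tau^{\frac{d+2}{2d+2}}/\sqrt N, & \tau\le N^{1+1/d},\\
\tau/N, & N^{1+1/d}\le\tau\le N^{1+2/d},\\
N^{2/d}, & \tau\ge N^{1+2/d}.
\end{cases}
$$

*This bound is attained whenever $\beta\Psi_N(\tau)\ge1$.*

In the first phase the network fits local averages of the noise. In the second it separates closer and closer pairs of inputs. In the third it has separated the closest pair.

**Our Contribution.** Theorem 3.2 is deterministic. It bounds the Lipschitz constant created by training in terms of the Lipschitz norm of the labels, uniformly in time and without any dependence on how close the inputs are to each other. Theorem 3.3 derives the law above. Corollary 3.4 identifies the stopping time for a target Lipschitz constant, and Theorem 3.5 transfers the law to finite two-layer networks. Theorem 3.6 shows that smooth activations behave differently.

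### 1.1 Related Work

**Lipschitz constants of trained networks.** Khromov and Singh [12] study these empirically. Bubeck and Sellke [3] give lower bounds for any model that fits noisy data in high dimension. Bombari, Kiyani and Mondelli [2] analyze the sensitivity of high-dimensional kernel interpolants at typical test points. For scalar inputs, wide networks have been related to splines [11] and, on equispaced data, to linear interpolation [13]. Our bounds concern the worst-case gradient on the whole input space, at all training times, in any fixed dimension.

**Kernel methods.** Wide networks follow their neural tangent kernel (NTK) [6, 10, 14], whose Hilbert space for ReLU is a Sobolev space [1, 4]. Hilbert-space analyses of early stopping and ridge regression [7, 18] do not control the Lipschitz constant, because this Sobolev space is not contained in the Lipschitz class. For $d\ge2$ it does not contain that class either. Hangelbroek, Narcowich and Ward [9] bound Lebesgue constants for certain Sobolev kernels on quasi-uniform points. Random points are far from quasi-uniform: their typical spacing is $N^{-1/d}$ and their smallest is about $N^{-2/d}$.

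**Techniques.** We handle close points with an inequality for sums of cones (Lemma A.4). It is inspired by the weighted positivity estimates of Mayboroda and Maz'ya for polyharmonic equations [16, 17]. Our localization argument adapts a commutator method of Sjöstrand [19].

### 1.2 Paper Outline

Section 2 defines the networks and their dynamics. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal M\subset\mathbb R^{d_0}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. We write $|\cdot|$ for the Euclidean norm and $B(z,r)=\{x\in\mathcal M:|x-z|\le r\}$ for $z\in\mathcal M$. Lipschitz constants on $\mathbb R^{d_0}$ and on $\mathcal M$ are denoted $\operatorname{Lip}$ and $\operatorname{Lip}_{\mathcal M}$. Other function norms are taken on $\mathcal M$.

Constants $C,c$, and those hidden by $\lesssim$ and $\asymp$, depend only on $\mathcal M$, $d_0$, the depth and the bounds on the input density.

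### 2.2 Background

**Multilayer perceptrons.** Put $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$. The network of depth $M\ge2$ and width $n$ is

$$
\mathbf z^{[0]}=\tilde x,\qquad \mathbf z^{[l]}=\sqrt{2/n}\;\sigma(W^{[l]}\mathbf z^{[l-1]}),\qquad f_\theta(x)=a\cdot \mathbf z^{[M-1]}.
$$

All parameters are initially independent standard Gaussians.

**The NTK.** Let $\vartheta_0$ be the angle between $\tilde x$ and $\tilde y$. Set $F_0=\cos\vartheta_0$ and

$$
\cos\vartheta_l=\frac{\sin\vartheta_{l-1}+(\pi-\vartheta_{l-1})\cos\vartheta_{l-1}}{\pi},\qquad
F_l=\Big(1-\frac{\vartheta_{l-1}}\pi\Big)F_{l-1}+\cos\vartheta_l .
$$

The NTK is $K(x,y)=|\tilde x||\tilde y|F_{M-1}$. Write $\kappa=\max_{x\in\mathcal M}K(x,x)$ and $\mathbf K=(K(x_i,x_j))_{i,j\le N}$.

### 2.3 Training Objectives and Dynamics

GD minimizes $\frac1{2N}\sum_i(f_\theta(x_i)-y_i)^2$, using one LR $\alpha_t$ for all parameters. A schedule is *stable* if $0\le\alpha_t\le1/(2\kappa)$ for all $t$. Its *cumulative LR* is $\tau_t=\alpha_1+\dots+\alpha_t$.

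For $\mathbf y\in\mathbb R^N$ define

$$
c_0=0,\qquad c_t=c_{t-1}+\frac{\alpha_t}N(\mathbf y-\mathbf Kc_{t-1}),\qquad u_t[\mathbf y]=\sum_i c_{t,i}K(\cdot,x_i).
$$

The *infinite-width network* at step $t$ is [10, 14]

$$
f_t=f_0+u_t\big[(y_i-f_0(x_i))_i\big].
$$

Here $f_0$ is the Gaussian process with covariance $|\tilde x||\tilde y|\cos\vartheta_{M-1}$. The leading singularity of this covariance is $\vartheta_0^3$, so $f_0$ is almost surely Lipschitz by Kolmogorov's criterion and homogeneity in $\tilde x$. Our infinite-width results allow any Lipschitz $f_0$.

## 3 Main Results

**Setting 3.1.** The inputs $x_1,\dots,x_N$ are i.i.d. on $\mathcal M$, with density bounded above and away from zero, and $N\ge C$. The labels are $y_i=f^\star(x_i)+\beta\xi_i$, where $\beta\in[0,1]$ and the $\xi_i$ are independent standard Gaussians. We condition on $f_0$, which is independent of the data. The number $L\ge1$ bounds $\|f^\star\|_\infty$, $\operatorname{Lip}_{\mathcal M}(f^\star)$, $\|f_0\|_\infty$ and $\operatorname{Lip}(f_0)$.

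### 3.1 Lipschitz Regularity without Learning Rate Decay

Call distinct inputs *$(h,k)$-regular* if every ball $B(z,h)$ contains at least one and at most $k$ of them. They may be arbitrarily close together. The *Lipschitz norm of the labels* is

$$
L(\mathbf y)=\max\Big\{\max_i|y_i|,\ \max_{i\ne j}\frac{|y_i-y_j|}{|x_i-x_j|}\Big\}.
$$

By McShane's extension theorem, this is the least value of $\max\{\|\varphi\|_\infty,\operatorname{Lip}_{\mathcal M}(\varphi)\}$ over all interpolants $\varphi$.

**Theorem 3.2 (GD is a regular learner).** *Suppose the inputs are $(h,k)$-regular and $k^2h\le c$. For every $\mathbf y\in\mathbb R^N$, every stable schedule and every $t$,*

$$
\operatorname{Lip}_{\mathcal M}(u_t[\mathbf y])\lesssim k^{d+5}L(\mathbf y),\qquad
\operatorname{Lip}(u_t[\mathbf y])\lesssim\big(k^{d+5}+\log(1/h)\big)L(\mathbf y).
$$

For quasi-uniform inputs $k$ is bounded, so on $\mathcal M$ training loses only a constant factor against the Lipschitz norm of the best interpolant. For random inputs, $k\lesssim\log N$.

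### 3.2 The Growth Law and Target Lipschitz Constants

**Theorem 3.3 (Growth law).** *In Setting 3.1 the following hold.*

*(a) With probability at least $1-C/\log N$, simultaneously for all stable schedules and all $t$,*

$$
\operatorname{Lip}(f_t)\le(\log N)^C\big(L+\beta\Psi_N(\tau_t)\big).
$$

*(b) For each deterministic stable schedule and each $t$ with $\beta\Psi_N(\tau_t)\ge1$, with probability at least $1-C/\log N$,*

$$
\operatorname{Lip}_{\mathcal M}(f_t)\ge(\log N)^{-C}\beta\Psi_N(\tau_t).
$$

Part (a) includes schedules chosen adaptively from the data. Both bounds depend on the schedule only through its sum.

**Corollary 3.4 (Reaching a target).** *Fix $L$, $\beta>0$ and a deterministic stable schedule with $\tau_t\to\infty$. Each statement below holds with probability at least $1-C/\log N$, up to powers of $\log N$ and constants depending on $L$ and $\beta$.*

*(i) If $1\le\Lambda\le\beta N^{2/d}$ and $t$ is the first step with $\beta\Psi_N(\tau_t)\ge\Lambda$, then $\operatorname{Lip}(f_t)$ is of order $\Lambda$.*

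*(ii) If $\tau_t\asymp N^{(d+1)/(d+2)}$, then $\operatorname{Lip}(f_t)=O(1)$ and $\|f_t-f^\star\|_\infty=O(N^{-1/(d+2)})$.*

The rate in (ii) is minimax for Lipschitz regression, up to logarithms [20]. So regularity is lost just after the statistically optimal stopping time.

### 3.3 Networks of Finite Width

Uniform convergence to the NTK limit does not transfer upper bounds on Lipschitz constants. For one hidden layer we control the input gradient directly.

**Theorem 3.5 (Polynomial width).** *Let $M=2$ and $n\ge N^C$, and train both layers by GD from the Gaussian initialization. Then Theorem 3.3 holds with $f_{\theta_t}$ in place of $f_t$. The probability now includes the initialization, and $L$ need only bound the norms of $f^\star$.*

### 3.4 Smooth Activations Are Not Regular Learners

Let $\mathcal M$ be the unit sphere $\mathbb S^d$ and replace ReLU by $\tanh$. Expanding each layer in Hermite polynomials shows that the NTK is a smooth kernel of the form

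$$
K(x,y)=\sum_{j\ge0}a_j\Big(\frac{1+x\cdot y}2\Big)^j,\qquad a_j\ge0,\quad a_j>0\text{ for infinitely many }j. \tag{1}
$$

The initial function is then smooth as well.

**Theorem 3.6 (Polynomial blow-up).** *Let $d\ge2$, let $K$ be any smooth kernel of the form (1), and fix $f_0\in C^2(\mathbb S^d)$. Take uniform inputs, $\beta=0$ and $f^\star(x)=|x\cdot e_1|$. Along an infinite sequence of sample sizes, with probability tending to one, every stable schedule with $\tau_t\to\infty$ satisfies*

$$
\lim_{t\to\infty}\operatorname{Lip}_{\mathcal M}(f_t)\ge N^{1/(41d)}.
$$

## 4 Conclusion and Future Work

For wide ReLU networks, the regularity of constant-LR training suggested in [21] holds at all times when the labels are Lipschitz. With noise, the schedule determines the Lipschitz constant through its sum. For $\tanh$ networks, regularity can fail even without noise.

The results concern the kernel regime in fixed dimension, and the logarithmic exponents are not optimized. We have not proved the finite-width statement for $M\ge3$. Data on domains with boundary and feature-learning parametrizations also remain open.

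## Appendix A: Proofs

### A.1 The Kernel and Its Inverse

Put $m=(d+1)/2$. For a measure $\nu$ on $\mathcal M$, write $K\nu=\int K(\cdot,y)\,d\nu(y)$, a function on $\mathbb R^{d_0}$. Functions on $\mathcal M$ are identified with densities against volume.

**Lemma A.1.** *(i) For $x\in\mathbb R^{d_0}$, $y\in\mathcal M\setminus\{x\}$ and $j\ge0$,*

$$
|\nabla_y^j\nabla_xK(x,y)|\lesssim_j\min(1,|x-y|)^{-j}. \tag{2}
$$

*For each $z\in\mathcal M$ there are a bounded vector $\ell_z$ and a Euclidean norm $|\cdot|_z\asymp|\cdot|$ such that, for distinct $x,y$ within a small distance $r$ of $z$,*

$$
\nabla_xK(x,y)=\ell_z-\nabla_x|x-y|_z+O(r). \tag{3}
$$

*(ii) The operator $K$ on $\mathcal M$ has an inverse $A$, which is a positive elliptic pseudodifferential operator of order $d+1$. The reproducing kernel Hilbert space of $K$ is $\mathcal H=H^m(\mathcal M)$, with $\|u\|_{\mathcal H}^2=\langle Au,u\rangle\asymp\|u\|_{H^m}^2$.*

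*Proof.* The recursion gives $1-\cos\vartheta_l=\vartheta_{l-1}^2/2+O(\vartheta_{l-1}^3)$, with analytic right-hand side. So $\vartheta_l$ is analytic in $\vartheta_0$ near $0$, with derivative $1$ there. It follows that $F_l$ is analytic near $0$, that $F_l(0)=l+1$, and that $F_l'(0)=F_{l-1}'(0)-l/\pi<0$ for $l\ge1$.

The function $\vartheta_0^2$ is smooth and vanishes nondegenerately to second order on the diagonal. Splitting $F_{M-1}$ into even and odd parts gives, near the diagonal,

$$
K(x,y)=P(x,y)-\sqrt{(x-y)^\top S(x,y)(x-y)}, \tag{4}
$$

with $P,S$ smooth and $S$ positive definite. This proves (3), and (2) near the diagonal. Elsewhere, $\nabla_xK$ is a smooth function of $y$ and $\tilde x/|\tilde x|$. The latter ranges over a subset of a closed hemisphere and stays away from $-\tilde y/|\tilde y|$, so (2) follows by compactness.

In a chart, (4) expands into a smooth function plus terms homogeneous in $x-y$ of degrees $1,2,\dots$. Such a kernel defines a classical pseudodifferential operator of order $-d-1$ [22]. Its principal symbol is the Fourier transform of minus a Euclidean norm, which is positive. So $K$ is elliptic.

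As a power series in $\cos\vartheta_0$, the function $F_{M-1}$ has nonnegative coefficients, and its even coefficients are positive. If $K\nu=0$ on $\mathcal M$, then $|\tilde x|\nu$ therefore annihilates all even polynomials in $\tilde x/|\tilde x|$. These separate the points of $\mathcal M$, so $\nu=0$. An injective self-adjoint elliptic operator has a pseudodifferential inverse, and Gårding's inequality gives the norm equivalence [22]. ∎

For $0<r\lesssim1$, an *$r$-bump* is a smooth function supported in a ball of radius $O(r)$, with $|\nabla^j\psi|\lesssim_jr^{-j}$ for all $j\ge0$. For $s\le1$ put

$$
\|u\|_s^2=\|u\|_{L^2}^2+s^{d+1}\|u\|_{\mathcal H}^2.
$$

**Lemma A.2.** *(a) Off the diagonal, $|A(x,y)|\lesssim|x-y|^{-2d-1}$. An $r$-bump $\psi$ centered at $z$ satisfies*

$$
|A\psi(x)|\lesssim r^{-d-1}(1+|x-z|/r)^{-2d-1},\qquad \|A\psi\|_{L^1}+\|\psi\|_{\mathcal H}^2\lesssim1/r.
$$

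*(b) Let $\chi$ be an $R$-bump, with $s\le R\le c$. Then $\|\chi u\|_s\lesssim\|u\|_s$. If $u,v$ are supported within $O(R)$ of its center, then*

$$
s^{d+1}|\langle[A,\chi]u,v\rangle|\lesssim(s/R)\|u\|_s\|v\|_s.
$$

*(c) We have $\|u\|_\infty\lesssim s^{-d/2}\|u\|_s$. For $(h,k)$-regular inputs with $h\le c$,*

$$
\|u\|_{L^2}^2\lesssim h^d\sum_i|u(x_i)|^2+h^{d+1}\|u\|_{\mathcal H}^2.
$$

*Proof.* (a) The kernel bound holds for every pseudodifferential operator of order $d+1$ [22]. It gives the estimate away from the support of $\psi$. Near the support, work in a chart and use $|A\psi|\lesssim\int\langle\zeta\rangle^{d+1}|\hat\psi(\zeta)|\,d\zeta\lesssim r^{-d-1}$, where $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Integration gives the norm bounds.

(b) In a chart, $\|u\|_s\asymp\|\langle s\zeta\rangle^m\hat u\|_{L^2}$. Write $\chi$ as a superposition of waves $e^{i\eta\cdot x}$, with $|\hat\chi(\eta)|\lesssim_JR^d\langle R\eta\rangle^{-J}$ for every $J$. Multiplication by one wave has norm $\lesssim\langle s\eta\rangle^m$, which proves the first claim.

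Let $a(x,\zeta)$ be a local symbol of $A$, compactly supported in $x$. Then

$$
[A,e^{i\eta\cdot x}]=e^{i\eta\cdot x}\big(a(x,D+\eta)-a(x,D)\big).
$$

The Fourier transform of $a$ in $x$ satisfies

$$
s^{2m}|\hat a(\omega,\zeta+\eta)-\hat a(\omega,\zeta)|\lesssim_J\langle\omega\rangle^{-J}s|\eta|\langle s\eta\rangle^{2m}\langle s\zeta\rangle^{2m}.
$$

Use $\langle s\zeta\rangle\lesssim\langle s(\zeta+\eta+\omega)\rangle\langle s\eta\rangle\langle\omega\rangle$ and Cauchy–Schwarz. One wave then contributes $\lesssim s|\eta|\langle s\eta\rangle^{3m}\|u\|_s\|v\|_s$. Integrating against $|\hat\chi|$ gives the claim.

(c) The first bound is the rescaled Sobolev embedding. For the second, cover $\mathcal M$ by $h$-balls with bounded overlap. Each contains an input. Since $m\ge1$ and $m>d/2$, the Sobolev–Poincaré inequality gives

$$
\sum_Bh^d(\operatorname{osc}_Bu)^2\lesssim h^2\|u\|_{H^1}^2+h^{2m}\|u\|_{H^m}^2.
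$$

Now absorb the first term using $h^2\|u\|_{H^1}^2\le\epsilon\|u\|_{L^2}^2+C_\epsilon h^{2m}\|u\|_{H^m}^2$. ∎

The next lemma reduces Lipschitz bounds to bounds on values and on local coefficient mass.

**Lemma A.3.** *For every finite complex measure $\nu$ on $\mathcal M$ and $0<r\le1$,*

$$
\operatorname{Lip}(K\nu)\lesssim\sup_z|\nu|(B(z,r))+r^{-1}\|K\nu\|_\infty.
$$

*Proof.* The function $K\nu$ is Lipschitz by (2), so it suffices to bound its gradient at points $x\notin\mathcal M$. Let $z\in\mathcal M$ be nearest to $x$. Then $|x-y|\ge|z-y|/2$ on $\mathcal M$. By (2), a dyadic partition writes $\nabla_xK(x,\cdot)$ as a bounded function supported in $B(z,r)$ plus $2^jr$-bumps $\psi_j$, $j\ge0$. The first piece gives the mass term. For the others,

$$
\Big|\int\psi_j\,d\nu\Big|=\Big|\int(K\nu)\,A\psi_j\Big|\lesssim(2^jr)^{-1}\|K\nu\|_\infty.
$$

Sum over $j$. ∎

Suppose $\|\varphi\|_\infty,\operatorname{Lip}_{\mathcal M}(\varphi)\le L$. Let $g_r=\sum_z\varphi(z)\eta_z$, where $(\eta_z)$ is a nonnegative partition of unity by $r$-bumps with bounded overlap. For $r/2\le r'\le r$, the difference $g_{r'}-g_r$ is $Lr$ times a sum of $r$-bumps with bounded overlap. Telescoping from scale $1$, and applying Lemmas A.2(a) and A.3 to each difference, gives

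$$
\|g_r-\varphi\|_\infty\lesssim Lr,\quad \operatorname{Lip}_{\mathcal M}(g_r)\lesssim L,\quad \|Ag_r\|_\infty\lesssim Lr^{-d},\quad \operatorname{Lip}(KAg_r)\lesssim L\log(2/r). \tag{5}
$$

### A.2 An Inequality for Sums of Cones

**Lemma A.4.** *Let $x_1,\dots,x_k$ be distinct points of a Euclidean space, and let $\phi(x)=\sum_jc_j|x-x_j|$ with real $c_j$. Suppose that $|\sum_jc_j|\le\Lambda$ and $|\phi(x_i)-\phi(x_j)|\le\Lambda|x_i-x_j|$ for all $i,j$. Then $\max_j|c_j|\le4k\Lambda$.*

*Proof.* Assume that $|c_1|$ is maximal, that $|c_1|>\Lambda$, and that $x_1=0$. Put $G(x,y)=|x|+|y|-|x-y|$. For $j\ne1$,

$$
\Big|\sum_{l\ne1}c_lG(x_j,x_l)\Big|=\Big||x_j|\sum_lc_l+\phi(0)-\phi(x_j)\Big|\le2\Lambda|x_j|.
$$

Multiply the inner sum by $c_j/|x_j|$, sum over $j$ and symmetrize. This gives

$$
\sum_{j,l\ne1}c_jc_lQ(x_j,x_l)\le4(k-1)\Lambda|c_1|,\qquad Q(x,y)=\Big(\frac1{|x|}+\frac1{|y|}\Big)G(x,y).
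$$

Define

$$
b(x,y)=1+\frac{x\cdot y}{|x||y|},\qquad w(x,y)=\frac{2|x||y|\,b(x,y)}{(|x|+|y|)^2}\in[0,1].
$$

Both kernels are positive semidefinite, since $(p+q)^{-2}=\int_0^\infty te^{-tp}e^{-tq}\,dt$. Also $|x-y|=(|x|+|y|)\sqrt{1-w}$. Hence

$$
Q=2b\,\frac{1-\sqrt{1-w}}{w}=b\Big(1+\frac w4+\frac{w^2}8+\cdots\Big).
$$

All coefficients are positive, so $Q-1$ is positive semidefinite by the Schur product theorem. Therefore

$$
(|c_1|-\Lambda)^2\le\Big(\sum_{j\ne1}c_j\Big)^2\le4(k-1)\Lambda|c_1|,
$$

which gives $|c_1|\le4k\Lambda$. ∎

### A.3 Ridge Estimators with a Complex Parameter

Assume the hypotheses of Theorem 3.2. Call $\lambda\in\mathbb C\setminus\{0\}$ *admissible* if $|\arg\lambda|\le3\pi/4$ or $|\lambda|\ge2\kappa N$. Then

$$
|\lambda+\mu|\ge(|\lambda|+\mu)/3\qquad\text{for }0\le\mu\le\kappa N. \tag{6}
$$

The spectrum of $\mathbf K$ lies in $(0,\kappa N]$. Define

$$
c^\lambda=(\mathbf K+\lambda)^{-1}\mathbf y,\qquad u^\lambda=\sum_ic_i^\lambda K(\cdot,x_i),\qquad s=s(\lambda)=\max\{h,(|\lambda|h^d)^{1/(d+1)}\}.
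$$

On $\mathcal H$ introduce the form and norm

$$
\mathcal B(u,v)=s^{d+1}\Big(\langle Au,v\rangle+\lambda^{-1}\sum_iu(x_i)\overline{v(x_i)}\Big),\qquad
\|u\|_*^2=\|u\|_s^2+\frac{s^{d+1}}{|\lambda|}\sum_i|u(x_i)|^2.
$$

Since $\lambda c_i^\lambda=y_i-u^\lambda(x_i)$, every $g\in\mathcal H$ satisfies

$$
\mathcal B(u^\lambda-g,v)=s^{d+1}\Big(\lambda^{-1}\sum_i(y_i-g(x_i))\overline{v(x_i)}-\langle Ag,v\rangle\Big). \tag{7}
$$

**Lemma A.5 (Localization).** *There are constants $C_1,s_0$ with the following property. Let $\lambda$ be admissible with $s\le s_0$. Suppose $e\in\mathcal H$ satisfies $|\mathcal B(e,v)|\le Ds^{d/2}\|v\|_*$ for all $v$ supported in a ball of radius $2C_1s$. Then*

$$
\|e\|_\infty\lesssim D,\qquad \max_i|e(x_i)|\lesssim D\sqrt{|\lambda|/s}.
$$

*Proof.* We have $s^{d+1}/|\lambda|\ge h^d$ and $\sum_i|u(x_i)|^2\le\kappa N\|u\|_{\mathcal H}^2$. So (6) and Lemma A.2(c) give $|\mathcal B(u,u)|\gtrsim\|u\|_*^2$.

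Put $R=C_1s$. Let $\chi_z$ be a real $R$-bump equal to $1$ on $B(z,R)$ and supported in $B(z,2R)$. Set $\Theta=\sup_z\|\chi_ze\|_*$, which is finite. For $\chi=\chi_z$,

$$
\mathcal B(\chi e,\chi e)=\mathcal B(e,\chi^2e)+s^{d+1}\langle[A,\chi]e,\chi e\rangle.
$$

The first term is $O(Ds^{d/2}\Theta)$. In the second, write $e=\chi'e+(1-\chi')e$, where $\chi'$ is an $R$-bump equal to $1$ on $B(z,4R)$.

A partition of unity gives $\|\chi'e\|_s\lesssim\Theta$. So $\chi'e$ contributes $O((s/R)\Theta^2)$ by Lemma A.2(b).

For the other part, $[A,\chi](1-\chi')e=-\chi A(1-\chi')e$. The integral of $|e|$ over $B(z,2^jR)$ is $O(2^{jd}R^{d/2}\Theta)$. The kernel bound in Lemma A.2(a) therefore gives $\|\chi A(1-\chi')e\|_{L^2}\lesssim R^{-d-1}\Theta$. This part contributes $O((s/R)^{d+1}\Theta^2)$.

Thus $\Theta^2\lesssim Ds^{d/2}\Theta+\Theta^2/C_1$, with a constant independent of $C_1$. Choose $C_1$ large and then $s_0$ small. We obtain $\Theta\lesssim Ds^{d/2}$, and both conclusions follow. ∎

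**Proposition A.6.** *Let $y_i=\varphi(x_i)$ with $\|\varphi\|_\infty,\operatorname{Lip}_{\mathcal M}(\varphi)\le L$. For every admissible $\lambda$,*

$$
\|u^\lambda-\varphi\|_\infty\lesssim kLs,\qquad \sup_z\sum_{x_i\in B(z,s)}|c_i^\lambda|\lesssim k^{d+5}L.
$$

*If $s>s_0$, then also $\|c^\lambda\|_1\lesssim kL$.*

*Proof.* A ball of radius $r\ge h$ contains $O(k(r/h)^d)$ inputs. We may assume $h<s_0$.

**Step 1: $s>s_0$.** Here $|\lambda|\gtrsim h^{-d}\gtrsim N/k$. By (6), $\|c^\lambda\|_1\lesssim NL/|\lambda|\lesssim kL$, which implies all the claims. From now on $s\le s_0$.

**Step 2: $|\lambda|\ge h$.** Here $s^{d+1}/|\lambda|=h^d$. Take $g=g_s$ in (7). By (5) and Cauchy–Schwarz, Lemma A.5 applies with $D\lesssim\sqrt kLs$. This proves the uniform bound. Consequently

$$
|c_i^\lambda|=|y_i-u^\lambda(x_i)|/|\lambda|\lesssim kL(h/s)^d,
$$

so the mass in an $s$-ball is $O(k^2L)$.

**Step 3: the uniform bound for $|\lambda|<h$.** Now $s=h$. Put $r_j=2^{-j}h$. Choose a cutoff $\eta_j$ at scale $r_j$ that equals $1$ at all inputs and is supported within $r_j$ of them. Define

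$$
w=\sum_{j\ge0}\eta_j\,(g_{r_{j+1}}-g_{r_j}).
$$

The $j$th term is $Lr_j$ times a sum of $r_j$-bumps, with $O(k)$ bumps in any $h$-ball. By Lemma A.2(a) the series converges in $\mathcal H$. Moreover, $\|w\|_\infty\lesssim Lh$, and $g_h+w$ interpolates the labels.

Let $v$ be supported in $B(z,2C_1h)$. The terms centered within $4C_1h$ of $z$ have total $\mathcal H$-norm $\lesssim\sum_jkL\sqrt{r_j}\lesssim kL\sqrt h$. By Lemma A.2(a), the remaining terms contribute $O(kLh^{-d})$ to $Aw$ on the support of $v$. Hence

$$
h^{d+1}|\langle A(g_h+w),v\rangle|\lesssim kLh\cdot h^{d/2}\|v\|_*.
$$

Apply Lemma A.5 to (7) with $g=g_h+w$. It gives $\|u^\lambda-\varphi\|_\infty\lesssim kLh$. Letting $\lambda\downarrow0$, the same bound holds for the interpolant $u^0$, whose coefficients are $c^0=\mathbf K^{-1}\mathbf y$.

**Step 4: the coefficients of the interpolant.** Fix an input $z$ and put $\delta=h/(2k+2)$. By pigeonhole, some shell $\{\rho\le|x-z|<\rho+\delta\}$ with $h/2\le\rho\le h-\delta$ contains no input. Let $I$ index the inputs with $|x_i-z|<\rho$, so $|I|\le k$. Choose a cutoff $\chi$ at scale $\delta$ that equals $1$ on $B(z,\rho+\delta/3)$ and vanishes outside $B(z,\rho+2\delta/3)$.

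For every smooth $\psi$,

$$
\sum_ic_i^0\psi(x_i)=\int(u^0-g_h)A\psi+\int\psi\,Ag_h. \tag{8}
$$

We apply this to $\psi=\chi$ and, for distinct $p,q\in I$, to

$$
\psi_{pq}=(1-\chi)\,\frac{K(x_p,\cdot)-K(x_q,\cdot)}{|x_p-x_q|}.
$$

Integrate (2) along the segment from $x_p$ to $x_q$. This shows that $\psi_{pq}$ is a sum of $O(k^d)$ $\delta$-bumps and of one $2^jh$-bump for each $j\ge0$. The same is true of $\chi$. In both cases $\|A\psi\|_{L^1}\lesssim k^{d+1}/h$, so the first integral in (8) is $O(k^{d+2}L)$.

The second integral is $O(L)$. For $\chi$ this follows from (5). For $\psi_{pq}$ it equals the difference quotient of $g_h$ between $x_p$ and $x_q$, up to $O(\int|\chi Ag_h|)$.

Thus $|\sum_{i\in I}c_i^0|\lesssim k^{d+2}L$, and $\sum_{i\notin I}c_i^0K(\cdot,x_i)$ is $O(k^{d+2}L)$-Lipschitz on the inputs indexed by $I$. Since $u^0$ interpolates, the same holds for $\sum_{i\in I}c_i^0K(\cdot,x_i)$.

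By (3), the function $\sum_{i\in I}c_i^0|\cdot-x_i|_z$ satisfies the hypotheses of Lemma A.4 with

$$
\Lambda\lesssim k^{d+2}L+hk\max_{i\in I}|c_i^0|.
$$

As $k^2h$ is small, the last term can be absorbed. The input $z$ was arbitrary, so $\|c^0\|_\infty\lesssim k^{d+3}L$.

**Step 5: the coefficients for $|\lambda|<h$.** Take $g=u^0$ in (7). Its right-hand side is $-h^{d+1}\sum_ic_i^0\overline{v(x_i)}$. So Lemma A.5 applies with $D\lesssim\sqrt{kh|\lambda|}\,\|c^0\|_\infty$. Its second conclusion gives

$$
|c_i^\lambda|=|(u^\lambda-u^0)(x_i)|/|\lambda|\lesssim\sqrt k\,\|c^0\|_\infty.
$$

Summing over at most $k$ inputs completes the proof. ∎

### A.4 Proof of Theorem 3.2

We first write GD as a bounded mixture of ridge estimators. Assume $T=\tau_t/N>0$, and put $p(\zeta)=\prod_{j\le t}(1-\alpha_j\zeta/N)$. Then $c_t=\mathbf K^{-1}(I-p(\mathbf K))\mathbf y$. Let $\Gamma$ be the positively oriented boundary of

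$$
\{|\zeta|\le1/T\}\ \cup\ \{|\zeta|\le2\kappa N,\ |\arg\zeta|\le\pi/4\}.
$$

For $\zeta\in\Gamma$, the number $-\zeta$ is admissible and $|\zeta|\ge1/T$. The residue theorem gives

$$
c_t=\frac1{2\pi i}\int_\Gamma c^{-\zeta}\,\frac{p(\zeta)}\zeta\,d\zeta,\qquad \frac1{2\pi i}\int_\Gamma\frac{p(\zeta)}\zeta\,d\zeta=1. \tag{9}
$$

If $|w|\le1$ and $|\arg w|\le\pi/4$, then $|1-w|^2\le1-2|w|/5$. Hence $|p(\zeta)|\le e^{-T|\zeta|/5}$ in the sector. On the circle $|\zeta|=1/T$ we have $|p|\le e$. Therefore

$$
\int_\Gamma|p(\zeta)|\,|\zeta|^{b-1}|d\zeta|\lesssim T^{-b}\qquad(0\le b\le1). \tag{10}
$$

Let $L=L(\mathbf y)$, and let $\varphi$ be an interpolant attaining this norm. By (9) and (10), it suffices to prove the two bounds for each $u^\lambda$. If $s>s_0$, they follow from $\|c^\lambda\|_1\lesssim kL$ and (2). Otherwise, apply Lemma A.3 with $r=s$ and $\nu=\sum_ic_i^\lambda\delta_{x_i}-Ag_s$. Proposition A.6 and (5) give

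$$
\operatorname{Lip}(u^\lambda-KAg_s)\lesssim k^{d+5}L.
$$

Since $KAg_s=g_s$ on $\mathcal M$, both bounds now follow from (5). ∎

The same representation, together with $y_i-u^\lambda(x_i)=\lambda c_i^\lambda$, gives

$$
\|u_t[\mathbf y]-\varphi\|_\infty\lesssim kL\big(h+(h^d/T)^{1/(d+1)}\big),\qquad
\|\mathbf y-\mathbf Kc_t\|_\infty\lesssim k^{d+5}L/T. \tag{11}
$$

### A.5 Proof of Theorem 3.3 and Corollary 3.4

Take $h=C(\log N/N)^{1/d}$. By Chernoff's inequality on a net and a union bound over pairs, with probability at least $1-C/\log N$:

- every ball of radius $r\in[h,1]$ contains $\asymp Nr^d$ inputs;
- distinct inputs are at distance at least $(N^2\log N)^{-1/d}$;
- $\max_i|\xi_i|\lesssim\sqrt{\log N}$.

Fix inputs with the first two properties. They are $(h,k)$-regular with $k\lesssim\log N$.

**Upper bound.** Theorem 3.2 bounds $u_t[f^\star-f_0]$. It also gives $\operatorname{Lip}(u_t[\xi])\le(\log N)^CN^{2/d}$, by the last two properties. It remains to bound $u_t[\xi]$ when $\tau_t\le N^{1+2/d}$.

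Fix an admissible $\lambda$, and put $T=1/|\lambda|$ and $\tau=NT$. If $\tau\le1$, the ridge coefficients for the labels $\xi$ have $\ell^1$ norm $O(\sqrt{\log N})$, which suffices. So let $1\le\tau\le N^{1+2/d}$. For labels with $|\mathbf y|\le1$, inequality (6) gives

$$
|c^\lambda|\lesssim T,\qquad \|u^\lambda\|_{\mathcal H}^2\lesssim T,\qquad \sum_i|u^\lambda(x_i)|^2\lesssim1.
$$

Since $K$ is Lipschitz, every $u\in\mathcal H$ satisfies $|u(x)-u(x')|\lesssim\|u\|_{\mathcal H}|x-x'|^{1/2}$. Averaging over the inputs in a ball of radius $r=\max(h,\tau^{-1/(d+1)})$ gives

$$
\|u^\lambda\|_\infty\lesssim(Nr^d)^{-1/2}+\sqrt{rT}. \tag{12}
$$

The coefficient mass in such a ball is $O(T\sqrt{Nr^d})$. Lemma A.3 now yields $\operatorname{Lip}(u^\lambda)\lesssim\Psi_N(\tau)\log N$.

By duality, for the labels $\xi$ each coordinate of $\nabla u^\lambda(x)$ is a centered Gaussian with standard deviation $O(\Psi_N(\tau)\log N)$. Likewise $u^\lambda(x)$, for $x\in\mathcal M$, has standard deviation bounded by (12), and $\lambda c_i^\lambda$ has standard deviation $O(1)$.

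The suprema over $x$, $i$ and $\lambda$ cost only a factor $O(\sqrt{\log N})$. To see this, it suffices to find nets of polynomial size at every accuracy $N^{-J}$. The resolvent is $N^C$-Lipschitz in $\lambda$. Outside balls of radius $N^{-J'}$ about the inputs, the vector $(\nabla_xK(x,x_i))_i$ is polynomially Lipschitz in $\tilde x/|\tilde x|$, by (4). Inside the ball about $x_i$, it is a Lipschitz function of the direction of $x-x_i$, up to an error $N^{C-J'}$, by (3) and the separation bound. This supplies the nets.

On $\Gamma$ we have $N/|\lambda|\le\tau_t$, and $\Psi_N$ is nondecreasing. So (9) and (10) prove (a) for all stable schedules at once. They also show that the residual of $u_t[\xi]$ at every input is $O(\sqrt{\log N})$ when $\tau_t\le N^{1+2/d}$.

**Lower bound.** Put $T=\tau_t/N$ and $n_r=\max(1,Nr^d)$. Let $r$ be the smallest number with $Trn_r\ge1$ and $r\ge(\log N/N^2)^{1/d}$. Then $r=o(1)$, and checking the three phases gives

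$$
1/(r\sqrt{n_r})\gtrsim\Psi_N(\tau_t)/\log N.
$$

The number of pairs of inputs at distance in $[r,2r]$ has mean $\asymp N^2r^d\ge\log N$ and variance $O(N^2r^d+N^3r^{2d})$. So we may also assume that such a pair exists, at a cost $O(1/\log N)$ in probability.

Choose $r$-bumps $0\le\phi_1,\phi_2\le1$ with disjoint supports, equal to $1$ within distance $r/4$ of the respective points. Define

$$
\psi=\frac{\phi_1}{\sum_i\phi_1(x_i)}-\frac{\phi_2}{\sum_i\phi_2(x_i)},\qquad v=(\psi(x_i))_i.
$$

The denominators are $\gtrsim n_r/\log N$, and the supports contain $O(n_r\log N)$ inputs. We have $\sum_iv_i=0$ and $\|v\|_1=2$. Using Cauchy–Schwarz and the minimum-norm property of kernel interpolation,

$$
|v|^2\gtrsim\frac1{n_r\log N},\qquad v^\top\mathbf K^{-1}v\le\|\psi\|_{\mathcal H}^2\lesssim\frac{\log^2N}{rn_r^2}.
$$

On the spectrum of $\mathbf K$ we have $1-p(\mu)\ge1-e^{-T\mu}\ge(1+1/(T\mu))^{-1}$. Jensen's inequality gives

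$$
\frac{v^\top(I-p(\mathbf K))v}{|v|^2}\ge\Big(1+\frac{v^\top\mathbf K^{-1}v}{T|v|^2}\Big)^{-1}\gtrsim(\log N)^{-3}.
$$

Given the inputs, $\sum_iv_if_t(x_i)$ is Gaussian, with standard deviation $\beta|(I-p(\mathbf K))v|\gtrsim\beta n_r^{-1/2}(\log N)^{-4}$. Whatever its mean, its absolute value is $\gtrsim\beta n_r^{-1/2}(\log N)^{-5}$ with probability at least $1-C/\log N$. That absolute value is also $O(r\operatorname{Lip}_{\mathcal M}(f_t))$. This proves (b).

**The corollary.** The steps are bounded, so $\beta\Psi_N(\tau_t)\asymp\Lambda$ at the stopping time in (i), and Theorem 3.3 applies. In (ii), $\Psi_N(\tau_t)\asymp1$. The bias (11) and the noise bound (12) are both $N^{-1/(d+2)}$ up to logarithms. ∎

### A.6 Proof of Theorem 3.5

Write $f_\theta(x)=\epsilon\sum_ja_j\sigma(w_j\cdot\tilde x)$ with $\epsilon=\sqrt{2/n}$, and use $\sigma'(0)=0$. Parameters without a time superscript are the initial ones.

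Halfspaces form a VC class, so the expected supremum of $|\nabla_{\tilde x}f_{\theta_0}|$ is $O(1)$; see also [8]. By Markov's inequality and homogeneity, we may assume that $f_0=f_{\theta_0}$ satisfies Setting 3.1 with $L+\log N$ in place of $L$. Let $f_t$ be the kernel iterates started from this $f_0$, with coefficients $c_t$.

We work on the events of Section A.5 and treat $L$ as fixed. The notation $\tilde O$ hides factors $N^C(\log n)^C$. Interpolating by disjoint bumps shows that the least eigenvalue of $\mathbf K$ satisfies $\mu_{\min}\ge N^{-C}$.

**Step 1: variation of the kernel coefficients.** Let $V_t=\max_i\sum_{j\le t}|c_{j,i}-c_{j-1,i}|$. We claim

$$
V_t\le(\log N)^C\big(L+\beta\Psi_N(\tau_t)\big). \tag{13}
$$

Step $j$ contributes $\alpha_j/N$ times the preceding residual. For labels $\mathbf y$, that residual is at most

$$
L(\mathbf y)\min\big\{Ck^{d+5}/T,\ \sqrt Ne^{-\mu_{\min}T}\big\},\qquad T=\tau_{j-1}/N,
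$$

by (11). Use the first bound for $1/N\le T\le N/\mu_{\min}$ and the second elsewhere. The total variation is at most $(\log N)^CL(\mathbf y)$.

This handles $f^\star-f_0$ and bounds the noise contribution by $(\log N)^C\beta N^{2/d}$. For $\tau_t\le N^{1+2/d}$, the residual bound in Section A.5 bounds that contribution by $C\beta\sqrt{\log N}\,\tau_t/N$. This proves (13).

**Step 2: concentration over neurons.** With probability $1-O(1/n)$, all $|a_j|$ and $|w_j|$ are $O(\sqrt{\log n})$. Consider functions $\phi(a,w)$ that are polynomials of bounded degree, with coefficients $\tilde O(1)$, on cells cut out by $N^C$ polynomials of bounded degree. This class has VC-subgraph dimension $N^{O(1)}$. After truncation, the relative deviation inequality for VC classes [23] gives, uniformly and with the same probability,

$$
\sum_j\phi(a_j,w_j)=n\,\mathbb E\phi+\tilde O\Big(1+\sqrt{n\,\mathbb P(\phi\ne0)}\Big). \tag{14}
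$$

**Step 3: the training dynamics.** This step follows [6]. Let $\rho_t$ be the residual vector of the finite network, and put $b_t=\alpha_t\rho_{t-1}/N$. As long as $\sum_{j\le t}|b_j|=\tilde O(1)$, each neuron has moved by $\tilde O(\epsilon)$. By (14), only $\tilde O(\sqrt n)$ neurons can have changed activation at an input. Consequently

$$
\rho_t=\rho_{t-1}-\mathbf Kb_t+\tilde O(\epsilon)|b_t|.
$$

For $n\ge N^C$ this gives $|\rho_t|\le|\rho_{t-1}|-\mu_{\min}|b_t|/2$. Thus $\sum_t|b_t|\le2|\rho_0|/\mu_{\min}$, which closes the induction.

Subtract the kernel recursion, which contracts by $1-\alpha_t\mu_{\min}/N$, and sum. We obtain

$$
\sup_{t,i}|f_{\theta_t}(x_i)-f_t(x_i)|+\sum_t|b_t-(c_t-c_{t-1})|=\tilde O(\epsilon). \tag{15}
$$

The proof of Theorem 3.3(b) uses only values at the inputs, so (15) transfers the lower bound.

**Step 4: the input gradient.** Fix $x\notin\mathcal M$ where both $f_{\theta_t}$ and $f_0$ are differentiable, and let $x_i$ be the nearest input. Put $\omega=\tilde x/|\tilde x|$ and write $w=g\omega+w^\perp$. Differentiating the two-layer kernel gives

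$$
\nabla_{\tilde x}K(x,x_l)=2\,\mathbb E\big[\mathbf 1_{g>0}\big(\sigma(w\cdot\tilde x_l)w+\mathbf 1_{w\cdot\tilde x_l>0}\,\tilde x_l\big)\big]
+\frac{2\,\omega\cdot\tilde x_l}{\sqrt{2\pi}}\,\mathbb E\big[w^\perp\mathbf 1_{w^\perp\cdot\tilde x_l>0}\big]. \tag{16}
$$

For almost every such $x$, the gradient $\nabla_{\tilde x}(f_{\theta_t}-f_0)$ equals

$$
\epsilon\sum_j(a_j^tw_j^t-a_jw_j)\mathbf 1_{g_j>0}
+\epsilon\sum_ja_j^tw_j^t\big(\mathbf 1_{w_j^t\cdot\omega>0}-\mathbf 1_{g_j>0}\big). \tag{17}
$$

Insert the GD updates in the first sum. By (14) and (15), it equals $\sum_lc_{t,l}$ times the first term of (16), up to $\tilde O(\epsilon)$.

Only neurons with $|g_j|=\tilde O(\epsilon)$ enter the second sum. For $l\ne i$, the angle between $\omega$ and $\pm\tilde x_l$ is at least $N^{-C}$. By (14), only $\tilde O(1)$ of these neurons also have $|w_j\cdot\tilde x_l|=\tilde O(\epsilon)$ for some $l\ne i$. They contribute $\tilde O(\epsilon)$. Each remaining neuron satisfies

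$$
(w_j^t-w_j)\cdot\omega=\epsilon a_j\big(D(w_j^\perp)+\gamma_j\big)+\tilde O(\epsilon^2),
$$

where

$$
D(w^\perp)=\sum_{l\ne i}c_{t,l}(\omega\cdot\tilde x_l)\mathbf 1_{w^\perp\cdot\tilde x_l>0}
$$

and $|\gamma_j|\lesssim V_t$ accounts for the input $x_i$.

Dropping $\gamma_j$ and the remainder changes the indicator only if $|g_j+\epsilon a_jD|\le C\epsilon|a_j|V_t+\tilde O(\epsilon^2)$. Since $g$ is independent of $(a,w^\perp)$, (14) bounds the resulting change in (17) by $O(V_t)+\tilde O(n^{-1/4})$.

Finally,

$$
\mathbb E_g\big[\mathbf 1_{g+\epsilon aD>0}-\mathbf 1_{g>0}\big]=\frac{\epsilon aD}{\sqrt{2\pi}}+O(|\epsilon aD|^3).
$$

By (14) and $n\epsilon^2=2$, the simplified second sum equals $\sum_{l\ne i}c_{t,l}$ times the second term of (16), up to $\tilde O(n^{-1/4})$. The omitted term $l=i$ is $O(V_t)$. Hence, uniformly over stable schedules and times,

$$
\operatorname{Lip}(f_{\theta_t}-f_t)\lesssim V_t+\tilde O(n^{-1/4}).
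$$

Together with (13) and Theorem 3.3(a), this proves the upper bound. The width requirement is $n\ge N^C$ once $N\ge L$, and $n\ge(NL)^C$ in general. ∎

### A.7 Proof of Theorem 3.6

Let $\mu_q$ be the eigenvalue of $K$ on spherical harmonics of degree $q$. By Rodrigues' formula, the eigenvalue of $((1+x\cdot y)/2)^j$ is a positive multiple, depending on $j$ and $d$, of $1/((j-q)!\,\Gamma(j+q+d))$ for $q\le j$. It vanishes for $q>j$. So $\mu_q$ is positive and nonincreasing. It decays faster than every power of $q$ because $K$ is smooth.

Put $\gamma=1/(40d)$. For each large integer $J$, let $q_0$ maximize $\mu_qq^J$. Then $q_0\to\infty$ as $J\to\infty$, and

$$
\mu_q\le\mu_{q_0}\,q^{-J\gamma/(1+\gamma)}\qquad\text{for }q\ge q_1:=q_0^{1+\gamma}. \tag{18}
$$

We use the sample sizes $N=\lfloor q_0^{1/(1/d+2\gamma)}\rfloor$, for which $q_1\lesssim N^{1/d+3\gamma}$. As $\tau_t\to\infty$, the iterates converge in $C^1$ to $f_0+u$, where $u$ is the interpolant of $f^\star-f_0$ with least kernel norm.

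**Step 1: the interpolant is nearly band-limited.** Put $r=N^{-1/d-\gamma}$. With probability tending to one, the inputs are $N^{-3}$-separated, and each has $O(1)$ others within distance $r$. A rescaled Chebyshev polynomial $P$ of degree $\lfloor q_0/2\rfloor$ satisfies $P(1)=1$ and $|P|\le1$ on $[-1,1]$, and $|P(x\cdot x_i)|\le2e^{-cq_0r}$ when $|x-x_i|\ge r$. Define

$$
\ell_i(x)=P(x\cdot x_i)\prod_{0<|x_j-x_i|<r}\frac{1-x\cdot x_j}{1-x_i\cdot x_j}.
$$

These polynomials have degree at most $q_0$ and sup norm at most $N^C$. Since $q_0r\asymp N^\gamma$, the matrix $(\ell_i(x_j))$ differs from the identity by $o(1/N)$ in each entry. So some polynomial of degree at most $q_0$ and sup norm $N^{C}$ interpolates $f^\star-f_0$.

The squared kernel norm of $u$ is therefore at most $N^C/\mu_{q_0}$, with $C$ independent of $J$. By (18), for large $J$ the part of $u$ of degree at least $q_1$ has $C^2$ norm at most $1$. Put $\Lambda=\operatorname{Lip}_{\mathcal M}(f_0+u)$. By Bernstein's inequality, the second derivative of $f_0+u$ along any great circle is $O(q_1(1+\Lambda))$.

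**Step 2: the data force a corner.** Put $\epsilon=N^{-1/d-4\gamma}$. For $z$ on the equator $\{x\cdot e_1=0\}$, let $z_\pm=z\cos\epsilon\pm e_1\sin\epsilon$. Call $z$ *occupied* if each of $z_-,z,z_+$ has an input within distance $\epsilon N^{-\gamma}$.

We can choose $\asymp\epsilon^{1-d}\ge N^{1/2}$ points $z$ whose neighborhoods are disjoint. Each is occupied with probability $\asymp N^{-15d\gamma}=N^{-3/8}$. These events are negatively correlated, so by Chebyshev's inequality some $z$ is occupied with probability tending to one.

The second difference of $f^\star$ on $z_-,z,z_+$ is $2\sin\epsilon$. Since $f_0+u$ agrees with $f^\star$ at the three nearby inputs,

$$
\epsilon\lesssim\big(\epsilon^2q_1+\epsilon N^{-\gamma}\big)(1+\Lambda).
$$

As $\epsilon q_1\lesssim N^{-\gamma}$, we conclude that $1+\Lambda\gtrsim N^\gamma$. This proves the theorem. ∎
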